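# Exact $K$-Adaptability Reformulations for Robust Optimization with a Bounded Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust optimization with decision-dependent information discovery, the decision-maker chooses which uncertain parameters to observe. Such problems are commonly solved by $K$-adaptability, which prepares $K$ plans in advance. Under constraint uncertainty, the known mixed-binary reformulation is approximate, is limited to two stages, and has $J^K$ blocks of dual variables, where $J$ counts the uncertain rows. We show that the exponent is governed by the number of observations rather than the number of plans. If at most $q_t$ new parameters are observed after stage $t$, we give an exact reformulation with $\binom Kh J^h$ blocks, where $h=\min\{K,H\}$ and $H\le\prod_t(q_t+1)$. It covers any number of stages, uncertain constraints, and piecewise linear convex objectives. For a fixed observation budget its size is polynomial in $K$, however many parameters stay hidden. Under the nondeterministic exponential time hypothesis, no mixed-integer linear reformulation improves the exponent by more than a constant factor. For linear objective uncertainty, we also show that $H$ plans achieve the fully adaptive multi-stage value and that fewer may not.

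## 1. Introduction

### 1.1. Background & Motivation

Information often has to be bought. A firm learns the return of a project by starting it, and a recommender system learns a preference by asking a question. Vayanos, Georghiou, and Yu (2020) model such situations as robust optimization problems with *decision-dependent information discovery* (DDID). They approximate these problems by *$K$-adaptability*: $K$ plans are prepared in advance, and one is selected in light of the observations. Their central results turn the $K$-adaptability problem into a finite program.

These programs are compact only if the uncertainty is confined to a linear objective. With $L$ uncertain constraints, their Theorem 4 uses $(L+1)^K$ blocks of dual variables and represents a relaxation that depends on a tolerance $\epsilon$. With an objective that is a maximum of $I$ linear functions, their Theorem 5 uses $I^K$ blocks. Both results are restricted to two stages. Some exponential growth is to be expected, since evaluating given plans is NP-hard when $K$ is part of the input (their Theorem 3).

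Because observations are expensive, however, few are usually made, even when there are many uncertain parameters. We show that this alone removes the exponential dependence on $K$.

### 1.2. Literature Review

*Decision-Dependent Information Discovery.* Paradiso et al. (2022) give an exact decomposition algorithm and strengthen the $K$-adaptability formulation. Omer et al. (2024) derive mixed-integer formulations for combinatorial problems, and Chen et al. (2026) prove NP-completeness under budgeted uncertainty. These three papers concern two-stage problems with linear objective uncertainty. Jin et al. (2024) study a distributionally robust variant.

*$K$-Adaptability.* The approach is due to Bertsimas and Caramanis (2010). The $\epsilon$-approximation with $(L+1)^K$ blocks originates in Hanasusanto et al. (2015), who treat exogenous uncertainty. Subramanyam et al. (2020) give a branch-and-bound method, from which we borrow the device of maximizing the smallest violation. Poss et al. (2026) classify the complexity for fixed $K$. Kurtz (2024) bounds the number of plans needed for optimality. In particular, he shows that $N+1$ plans suffice for two-stage DDID with linear objective uncertainty and $N$ uncertain parameters. We know of no earlier reformulation under constraint uncertainty whose size is polynomial in $K$ for a fixed number of observations.

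*Helly-Type Theorems and Local Consistency.* Our proof uses the extremal-point argument behind Lovász's colorful Helly theorem (see Bárány 1982) and behind the collapsibility theorem of Wegner (1975). Keller and Smorodinsky (2026) apply arguments of this kind to unions of convex sets. The constraints that link our blocks are dual to the relaxation of Sherali and Adams (1990), in the form used for constraint satisfaction (see Dalmau and Opršal 2023). Our contribution is to identify the level at which this relaxation solves nature's multi-stage problem and to derive a reformulation from it. Our conditional lower bound passes through the $d$-SUM problem, as does a bound of Pătraşcu and Williams (2010).

### 1.3. Proposed Approach and Contributions

Our results are stated in terms of an *observation number* $H$. It is at most $Q+1$ if $Q$ parameters are observed simultaneously, and at most $2^Q$ if they are observed in any adaptive order.

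*(a)* We reformulate the $K$-adaptability problem exactly, using $\binom Kh J^h$ blocks with $h=\min\{K,H\}$ (Theorem 1). The reformulation handles multiple stages, uncertain constraints, and piecewise linear convex objectives together. It yields a mixed-binary linear program (MBLP) when the decisions are binary (Corollary 1). This improves Theorems 4 and 5 of Vayanos et al. (2020), where $J=L+1$ and $J=I$, respectively. It also applies to exogenous uncertainty.

*(b)* For linear objective uncertainty, we show that $H$ plans achieve the fully adaptive value (Theorem 2). This extends the bound of Kurtz (2024) to multiple stages and counts only the observed parameters.

*(c)* We show that $H$ cannot be lowered in either theorem (Proposition 2). Under a complexity hypothesis, every mixed-integer linear reformulation needs an exponent of order $H$ (Theorem 3).

### 1.4. Organization of the Paper and Notation

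Section 2 sets up the model and Section 3 derives the reformulation. Section 4 treats objective uncertainty, Section 5 gives the lower bounds, and Section 6 compares formulation sizes. All proofs appear in the Electronic Companion that follows the references.

*Notation.* We write $\circ$ for the element-wise product, $\mathbf e$ for the all-ones vector, and $\mathbb I(\cdot)$ for the indicator of a statement. Result numbers attributed to Vayanos et al. (2020) refer to the arXiv version.

## 2. Multi-Stage RO with Decision-Dependent Information Discovery

### 2.1. Problem Description

The uncertainty set $\Xi=\{\xi\in\mathbb R^N: A\xi\le b\}$ is nonempty and bounded, with $b\in\mathbb R^R$. There are $T\ge2$ stages. The decision in stage $t$ is $u^t=(w^t,y^t)$, where $y^t$ is a real vector and $w^t\in\{0,1\}^N$ marks the parameters known after stage $t$. A *plan* $(u^1,\dots,u^T)$ must lie in a nonempty set $\mathcal U$. This set collects the deterministic constraints, which include $w^0:=0\le w^1\le\dots\le w^T$.

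Uncertainty enters through $J$ *rows*
$$g_l(u,\xi)=a_l(u)^\top\xi+d_l(u),\qquad l\in\mathcal J=\{1,\dots,J\},$$
where $a_l$ and $d_l$ are affine in the plan. The rows in a nonempty set $\mathcal I\subseteq\mathcal J$ are pieces of the cost, and the others are constraints:
$$f(u,\xi)=\begin{cases}\max_{l\in\mathcal I}g_l(u,\xi)&\text{if }g_l(u,\xi)\le0\text{ for all }l\notin\mathcal I,\\ +\infty&\text{otherwise.}\end{cases}$$
With $\Xi(w,\xi)=\{\xi'\in\Xi: w\circ\xi'=w\circ\xi\}$, the fully adaptive problem is
$$\inf_{u^1}\ \sup_{\xi^1\in\Xi}\ \inf_{u^2}\ \sup_{\xi^2\in\Xi(w^1,\xi^1)}\cdots\ \inf_{u^T}\ \sup_{\xi^T\in\Xi(w^{T-1},\xi^{T-1})} f(u,\xi^T).\tag{$\mathcal P$}$$
Here $u^t$ ranges over the decisions for which $(u^1,\dots,u^t)$ extends to a plan in $\mathcal U$.

### 2.2. The $K$-Adaptability Counterpart

Fix a rooted tree with levels $1,\dots,T$. All leaves lie on level $T$ and are numbered $1,\dots,K$ from left to right. A *design* $\boldsymbol u$ assigns a stage-$t$ decision $u^v=(w^v,y^v)$ to every node $v$ on level $t$. The plan $u(k)$ read along the path to leaf $k$ must lie in $\mathcal U$.

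Let $v^-$ be the parent of $v$, and set $w^{v^-}=0$ at the root. For leaves $k$ and inner nodes $v$, define
$$V_k(\xi)=\sup_{\xi'\in\Xi(w^{k^-},\xi)}f(u(k),\xi'),\qquad V_v(\xi)=\sup_{\xi'\in\Xi(w^{v^-},\xi)}\ \min_{c\text{ child of }v}V_c(\xi').\tag{1}$$
The value at the root does not depend on $\xi$, and we denote it by $V(\boldsymbol u)\in\mathbb R\cup\{+\infty\}$. The $K$-adaptability problem is
$$\inf\{V(\boldsymbol u):\boldsymbol u\text{ is a design}\}.\tag{$\mathcal P_K$}$$

For $T=2$, this contains the two-stage $K$-adaptability problems of Vayanos et al. (2020), with $y^1$ in the role of their first-stage decision $x$. For $J=1$, it contains their multi-stage problem. Note that our $K$ counts complete plans, not candidates per stage.

### 2.3. The Observation Number

Let $r(w)$ be the dimension of $\{w\circ\xi:\xi\in\Xi\}$. The *observation number* is
$$H=\max_{u\in\mathcal U}\ \prod_{t=1}^{T-1}\bigl(1+r(w^t)-r(w^{t-1})\bigr).\tag{2}$$

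Only an upper bound on $H$ is needed below. If at most $q_t$ new parameters are observed after stage $t$, then $H\le\prod_t(q_t+1)$. If at most $Q$ parameters are observed in total, or if $\dim\Xi\le Q$, then $H\le Q+1$ for $T=2$ and $H\le2^Q$ for every $T$.

## 3. $K$-Adaptability for Problems with Constraint Uncertainty

### 3.1. Failure Patterns

Fix a design and a target $\tau\in\mathbb R$, and put
$$\hat g_{kl}(\xi)=g_l(u(k),\xi)-\tau\,\mathbb I(l\in\mathcal I).$$
Then $f(u(k),\xi)>\tau$ if and only if $\hat g_{kl}(\xi)>0$ for some $l$.

Let $k\wedge k'$ be the last common node on the paths to leaves $k$ and $k'$. Scenarios $\xi^k\in\Xi$ attached to some of the leaves are *compatible* if
$$w^{k\wedge k'}\circ\xi^k=w^{k\wedge k'}\circ\xi^{k'}\qquad\text{for all }k\ne k'.$$

A *pattern* $P$ is a set of leaf–row pairs $(k,l)$ in which no leaf occurs twice. Its set of leaves is $\operatorname{dom}P$, and it is *complete* if $|P|=K$. It is *realizable* if there are compatible scenarios with $\hat g_{kl}(\xi^k)>0$ for all $(k,l)\in P$. Subsets of realizable patterns are realizable.

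The first lemma adapts the lifting of Vayanos et al. (2020, Lemma 1 and Proposition 1) to our setting.

**Lemma 1.** *We have $V(\boldsymbol u)>\tau$ if and only if some complete pattern is realizable.*

Realizability is refuted by linear programming duality. Write $P=\{(k_1,l_1),\dots,(k_h,l_h)\}$ with $k_1<\dots<k_h$, and let $w^{P,j}=w^{k_j\wedge k_{j+1}}$. The *block* of $P$ is the system
$$\begin{aligned}
&\alpha^P\in\mathbb R^h_+,\qquad \beta^{P,1},\dots,\beta^{P,h}\in\mathbb R^R_+,\qquad\gamma^{P,1},\dots,\gamma^{P,h-1}\in\mathbb R^N,\\
&A^\top\beta^{P,j}+w^{P,j}\circ\gamma^{P,j}-w^{P,j-1}\circ\gamma^{P,j-1}=\alpha^P_j\,a_{l_j}(u(k_j)),\qquad j=1,\dots,h,\\
&\sum_{j=1}^h\Bigl(b^\top\beta^{P,j}+\alpha^P_j\,d_{l_j}(u(k_j))\Bigr)\le\tau\sum_{j:\,l_j\in\mathcal I}\alpha^P_j,
\end{aligned}\tag{3}$$
where the terms involving $\gamma^{P,0}$ and $\gamma^{P,h}$ are omitted. For a fixed design and target, its solutions form a cone.

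**Lemma 2.** *A nonempty pattern $P$ fails to be realizable if and only if (3) has a solution with $\mathbf e^\top\alpha^P>0$.*

### 3.2. From Local to Global Failure

Lemmas 1 and 2 certify $V(\boldsymbol u)\le\tau$ with $J^K$ blocks. One cannot shorten this certificate by discarding plans, as the next example shows.

**Example 1.** Let $T=2$, let the cost and the target be zero, and let the single parameter $\xi\in[0,K]$ be observed. Suppose plan $k$ is feasible exactly when $k-1\le\xi\le k$. All $K$ plans are needed, although $H=2$. Yet feasibility follows from statements about at most two plans at a time. Plan 1 cannot fail on the left. If plan $k$ fails on the right, then plan $k+1$ cannot fail on the left. Plan $K$ cannot fail on the right. ∎

Local reasoning of this kind always suffices. Call a family $\mathcal F$ of patterns *$h$-consistent* if it is nonempty, is closed under taking subsets, and has the following extension property: whenever $P\in\mathcal F$, $|P|<h$, and $k\notin\operatorname{dom}P$, there is a row $l$ with $P\cup\{(k,l)\}\in\mathcal F$.

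**Proposition 1.** *Let $h\ge\min\{K,H\}$. If there is an $h$-consistent family of realizable patterns, then $V(\boldsymbol u)>\tau$.*

Different members of the family may be realized by unrelated observations. The proposition asserts that nature nevertheless has one strategy that defeats all $K$ plans.

### 3.3. Exact Reformulation

Fix $h\in\{1,\dots,K\}$. Introduce a free variable $\pi_{P,k}$ for each pattern $P$ with $|P|<h$ and each leaf $k\notin\operatorname{dom}P$. For $|P|\le h$, define
$$D_P(\pi)=\mathbb I(P=\emptyset)+\sum_{(k,l)\in P}\pi_{P\setminus\{(k,l)\},\,k}-\sum_{k\notin\operatorname{dom}P}\pi_{P,k},\tag{4}$$
where the last sum is omitted if $|P|=h$. Our reformulation is the bilinear program
$$\begin{array}{cll}
\text{minimize}&\tau\\
\text{subject to}&\boldsymbol u\text{ is a design},\ \ \tau\in\mathbb R\\
&D_P(\pi)\le0&\forall P:\ |P|<h\\
&D_P(\pi)\le\mathbf e^\top\alpha^P\ \text{ and block (3)}\quad&\forall P:\ |P|=h.
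\end{array}\tag{$\mathcal R_h$}$$

The variables $\pi$ encode a proof by cases. One unit of weight starts at the empty pattern. The variable $\pi_{P,k}$ passes weight from $P$ to each of the $J$ ways in which plan $k$ could also fail. Weight can be absorbed only at a pattern that its block refutes.

**Theorem 1.** *Let $1\le h\le K$, let $\boldsymbol u$ be a design, and let $\tau\in\mathbb R$.*

*(i) If $(\boldsymbol u,\tau)$ extends to a feasible solution of $(\mathcal R_h)$, then $V(\boldsymbol u)\le\tau$.*

*(ii) If $h\ge\min\{K,H\}$, the converse also holds. Problems $(\mathcal R_h)$ and $(\mathcal P_K)$ then have the same optimal value and, when it is finite, the same optimal designs.*

Problem $(\mathcal R_h)$ has $\binom KhJ^h$ blocks, each with $O(h(N+R))$ variables and constraints. They are linked by at most $(KJ+1)^h$ inequalities involving at most $h(KJ+1)^h$ variables $\pi$. Levels below $\min\{K,H\}$ give conservative approximations, and $h=1$ gives the static robust problem.

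**Remark 1.** For $h=K$, Lemmas 1 and 2 allow us to drop $\pi$ and require $\mathbf e^\top\alpha^P=1$ in every block. This exact formulation has the same number of blocks as the approximate one of Vayanos et al. (2020). If also $J=1$, a single block remains and $\tau$ enters it linearly.

### 3.4. Reformulation as a Mixed-Binary Linear Program

Call an instance *binary* if its data are rational and $\mathcal U$ is the set of binary solutions of a linear system. Let $S$ be its encoding length, including the tree.

**Corollary 1.** *Given a binary instance and an integer $h$ with $\min\{K,H\}\le h\le K$, the following can be done in time $S^{O(h)}$.*

*(i) Construct an MBLP that has the same optimal value and optimal designs as $(\mathcal R_h)$ and only $S^{O(1)}$ binary variables.*

*(ii) Compute $V(\boldsymbol u)$ for a given design.*

The only binary variables beyond the design serve to encode $\tau$, so none are needed if $\tau$ is found by bisection. For two stages and fixed $N$, part (ii) could also be obtained by enumerating the cells of a hyperplane arrangement. Here $N$ is unrestricted.

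## 4. The Multi-Stage Case with Objective Uncertainty

When $J=1$, the observation number also bounds the number of plans worth preparing.

**Theorem 2.** *Let $J=1$. The optimal value of $(\mathcal P)$ equals the infimum of $V(\boldsymbol u)$ over all designs on trees with at most $H$ leaves. If $r(w^t)-r(w^{t-1})\le q_t$ for all plans and all $t<T$, it also equals the optimal value of $(\mathcal P_K)$ on the tree in which every level-$t$ node has $q_t+1$ children.*

By Remark 1, the fully adaptive problem is therefore equivalent to a program with one block on $\prod_t(q_t+1)$ plans. If one parameter is observed per stage, two candidates per stage are enough, even though the observation is a real number. In the Pandora box instances of Vayanos et al. (2020), moreover, $\dim\Xi\le4$. Thus 16 plans are optimal there for every horizon and every number of boxes.

## 5. Lower Bounds

Fix positive integers $q_1,\dots,q_{T-1}$. An instance has *profile $q$* if $r(w^t)-r(w^{t-1})=q_t$ for all plans and all $t<T$. In that case $H=\prod_t(q_t+1)$. The *$q$-tree* is the tree in which every level-$t$ node has $q_t+1$ children.

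**Proposition 2.** *For every profile there is a binary instance with $J=1$ and the following properties.*

*(i) Problem $(\mathcal P)$ has value $0$, and so does $(\mathcal P_K)$ on the $q$-tree.*

*(ii) Every design with fewer than $H$ leaves has value at least $1$.*

*(iii) On the $q$-tree, $(\mathcal R_h)$ has value at least $1$ for every $h<H$.*

To exclude entirely different reformulations, we need a complexity assumption. The *nondeterministic exponential time hypothesis* (NETH) asserts that, for some $\rho>0$, no nondeterministic algorithm recognizes the unsatisfiable 3-CNF formulas on $\nu$ variables in time $O(2^{\rho\nu})$. See Carmosino et al. (2016) for hypotheses of this type.

**Theorem 3.** *Assume NETH. There is a constant $c_0>0$ such that the following holds for every fixed profile with $H\ge1/c_0$. No algorithm running in time $O(S^{c_0H})$ maps each binary instance of $(\mathcal P_K)$ with this profile to a mixed-integer linear system that is feasible exactly when the optimal value is at most $0$. This remains true under either of the following restrictions:*

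*(i) $K=H$;*

*(ii) $J=2H+1$, and all parameters are observed before the last stage.*

Any exact mixed-integer linear reformulation gives such a system once its objective is bounded by $0$. Under NETH, the exponent in Corollary 1(i) is thus optimal up to a constant factor. By (i) and (ii), this is so whether the number of rows or the number of plans grows. In particular, the best exponent is $\Theta(Q)$ for $Q$ simultaneous observations and $\Theta(2^Q)$ for $Q$ successive ones.

## 6. Formulation Sizes on Stylized Instances

The table compares the number of blocks in $(\mathcal R_H)$ with the number $J^K$ of complete patterns.

| Observations per stage | $H$ | $J$ | $K$ | $J^K$ | $\binom KHJ^H$ |
|---|---|---|---|---|---|
| 1 | 2 | 5 | 10 | $9.8\times10^{6}$ | 1,125 |
| 2 | 3 | 5 | 20 | $9.5\times10^{13}$ | 142,500 |
| 2 | 3 | 20 | 20 | $1.0\times10^{26}$ | 9,120,000 |
| 1, 1 | 4 | 5 | 16 | $1.5\times10^{11}$ | 1,137,500 |

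The third line has the dimensions of the fully adaptive kidney allocation problem of Vayanos et al. (2020) with two queries. These are counts only, and we make no claim about solver times. When $K$ is close to $H$, the formulation in Remark 1 can be the smaller one.

---

# E-Companion

## EC.1. Proofs of Statements in Section 3

We use Helly's theorem in the following form. If finitely many convex subsets of a $q$-dimensional affine space have no common point, then some $q+1$ or fewer of them have no common point. The same holds for an infinite family of compact convex sets.

Fix a design and a target $\tau$. Let $\mathcal K_v$ be the set of leaves in the subtree of $v$. Put $H_k=1$ for leaves. For inner nodes put
$$q_v=r(w^v)-r(w^{v^-}),\qquad H'_v=\max_{c\text{ child of }v}H_c,\qquad H_v=(q_v+1)H'_v.$$
By (2), $H_{\rm root}\le H$. For an inner node $v$ and $\xi\in\Xi$, let
$$E_v(\xi)=\{w^v\circ\xi':\ \xi'\in\operatorname{aff}\Xi,\ w^{v^-}\circ\xi'=w^{v^-}\circ\xi\}.$$
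This is a fiber of the surjective affine map $z\mapsto w^{v^-}\circ z$ from $w^v\circ\operatorname{aff}\Xi$ to $w^{v^-}\circ\operatorname{aff}\Xi$. Hence it is an affine space of dimension $q_v$.

A pattern $P$ is *on $\mathcal K_v$* if $\operatorname{dom}P\subseteq\mathcal K_v$. For $\varepsilon>0$, such a pattern is *$\varepsilon$-realizable at $(v,\xi)$* if there are compatible scenarios $\xi^k\in\Xi(w^{v^-},\xi)$ with $\hat g_{kl}(\xi^k)\ge\varepsilon$ for all $(k,l)\in P$. This depends on $\xi$ only through $w^{v^-}\circ\xi$. We write $P|_c$ for the pairs of $P$ whose leaves lie in $\mathcal K_c$.

**Lemma EC.1.** *Let $v$ be an inner node. A pattern $P$ on $\mathcal K_v$ is $\varepsilon$-realizable at $(v,\xi)$ if and only if there is $\xi'\in\Xi(w^{v^-},\xi)$ such that $P|_c$ is $\varepsilon$-realizable at $(c,\xi')$ for every child $c$.*

*Proof.* For $P=\emptyset$, take $\xi'=\xi$. Otherwise, suppose that scenarios $\xi^k$ realize $P$. Since $w^{k\wedge k'}\ge w^v$ for $k,k'\in\mathcal K_v$, they agree on the coordinates marked by $w^v$. Any one of them serves as $\xi'$.

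Conversely, combine the scenarios that realize the patterns $P|_c$. They lie in $\Xi(w^v,\xi')\subseteq\Xi(w^{v^-},\xi)$. Leaves below different children satisfy $k\wedge k'=v$, so the combined scenarios are compatible. ∎

**Proof of Lemma 1.** We prove, for all $v$ and $\xi$, that
$$V_v(\xi)>\tau\iff\text{some pattern with domain }\mathcal K_v\text{ is }\varepsilon\text{-realizable at }(v,\xi)\text{ for some }\varepsilon>0.\tag{EC.1}$$
At a leaf this follows from the definitions. At an inner node, $V_v(\xi)>\tau$ holds if and only if some $\xi'\in\Xi(w^{v^-},\xi)$ satisfies $V_c(\xi')>\tau$ for every child $c$. Apply the induction hypothesis, take the smallest of the finitely many margins, and use Lemma EC.1. At the root, (EC.1) is the claim. ∎

**Proof of Lemma 2.** The leaves below a node form an interval. So for $i\le m<j$, the node $k_m\wedge k_{m+1}$ lies in the subtree of $k_i\wedge k_j$, and $w^{P,m}\ge w^{k_i\wedge k_j}$. Compatibility therefore needs to be imposed only on consecutive leaves of $P$. It follows that $P$ fails to be realizable if and only if
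$$\max\bigl\{\theta:\ \theta\le\hat g_{k_jl_j}(\xi^j),\ A\xi^j\le b\ \ (j\le h),\quad w^{P,j}\circ(\xi^j-\xi^{j+1})=0\ \ (j<h)\bigr\}\le0.$$
This linear program is feasible and bounded. Assign multipliers $\alpha^P_j$, $\beta^{P,j}$, and $\gamma^{P,j}$ to its three groups of constraints. By strong duality, its value is at most $0$ if and only if (3) has a solution with $\mathbf e^\top\alpha^P=1$. The claim follows by scaling. ∎

For a fixed inner node $v$, scenario $\xi$, and margin $\varepsilon$, associate with each pattern $P$ on $\mathcal K_v$ the set
$$C(P)=\{w^v\circ\xi':\ \xi'\in\Xi(w^{v^-},\xi),\ P|_c\text{ is }\varepsilon\text{-realizable at }(c,\xi')\text{ for every child }c\}.$$
It is a linear image of a bounded polyhedron, and hence a compact convex subset of $E_v(\xi)$. It shrinks as $P$ grows. By Lemma EC.1, it is nonempty if and only if $P$ is $\varepsilon$-realizable at $(v,\xi)$.

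**Lemma EC.2.** *A pattern $P$ on $\mathcal K_v$ is $\varepsilon$-realizable at $(v,\xi)$ if all of its subsets of size at most $H_v$ are. Moreover, if $v$ is an inner node, then*
$$C(P)=\bigcap\{C(G):\ G\subseteq P,\ |G|\le H'_v\}.\tag{EC.2}$$

*Proof.* We argue by induction from the leaves, where the claim is trivial. Let $v$ be an inner node. The inclusion "$\subseteq$" in (EC.2) is clear. Let $z$ belong to the right-hand side. Since $z\in C(\emptyset)$, we have $z=w^v\circ\xi'$ for some $\xi'\in\Xi(w^{v^-},\xi)$. Realizability at $(c,\xi')$ depends only on $z$, so every subset of $P|_c$ of size at most $H_c$ is $\varepsilon$-realizable at $(c,\xi')$. By induction, so is $P|_c$. Thus $z\in C(P)$, which proves (EC.2).

If $C(P)=\emptyset$, Helly's theorem in $E_v(\xi)$ yields at most $q_v+1$ sets $C(G)$ in (EC.2) with no common point. The union $P'$ of the corresponding patterns has $|P'|\le H_v$ and $C(P')=\emptyset$. This proves the first claim. ∎

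**Proof of Proposition 1.** The given family is $H_{\rm root}$-consistent. This is clear if $h\ge H$. If $h\ge K$, it holds because every member that misses a leaf has size less than $h$. The family is finite, so there is one $\varepsilon>0$ for which all members are $\varepsilon$-realizable at the root. It remains to prove the following statement, in which the extension property refers to the leaves in $\mathcal K_v$.

*Claim. If $\mathcal F$ is an $H_v$-consistent family of patterns on $\mathcal K_v$, all $\varepsilon$-realizable at $(v,\xi)$, then $V_v(\xi)>\tau$.*

If $v$ is a leaf, extending the empty pattern gives $\{(v,l)\}\in\mathcal F$ for some $l$, and so $V_v(\xi)>\tau$. Let $v$ be an inner node, and assume the claim for its children. For $P\in\mathcal F$, the set $C(P)$ is nonempty, compact, and convex. It therefore has a unique point $p(P)$ of smallest Euclidean norm. Choose $P^\star\in\mathcal F$ that maximizes $\|p(P)\|$ and has the smallest size among all maximizers.

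*Step 1: $|P^\star|\le q_vH'_v$.* Let $O=\{z\in E_v(\xi):\|z\|<\|p(P^\star)\|\}$. This convex set is disjoint from $C(P^\star)$. By (EC.2), the set $O$ and the sets $C(G)$ with $G\subseteq P^\star$ and $|G|\le H'_v$ have no common point. By Helly's theorem, at most $q_v+1$ of them already have no common point. The set $O$ is among these, because $C(P^\star)\ne\emptyset$.

Let $P'\subseteq P^\star$ be the union of the at most $q_v$ patterns $G$ that occur. Then $P'\in\mathcal F$, $|P'|\le q_vH'_v$, and $C(P')\cap O=\emptyset$. So $P'$ is also a maximizer, and $|P^\star|\le|P'|$.

*Step 2: one observation serves all extensions of $P^\star$.* Let $P\in\mathcal F$ contain $P^\star$. Then $p(P)\in C(P)\subseteq C(P^\star)$ and $\|p(P)\|\le\|p(P^\star)\|$. Uniqueness gives $p(P)=p(P^\star)$. Choose $\xi'\in\Xi(w^{v^-},\xi)$ with $w^v\circ\xi'=p(P^\star)$. For every such $P$ and every child $c$, the pattern $P|_c$ is then $\varepsilon$-realizable at $(c,\xi')$.

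*Step 3: passing to the children.* For a child $c$, let
$$\mathcal F_c=\{G:\ G\text{ is a pattern on }\mathcal K_c\text{ and }G\cup P^\star\in\mathcal F\}.$$
This family contains $\emptyset$ and is closed under subsets. By Step 2, its members are $\varepsilon$-realizable at $(c,\xi')$.

To verify the extension property, take $G\in\mathcal F_c$ with $|G|<H_c$ and $k\in\mathcal K_c\setminus\operatorname{dom}G$. If $(k,l)\in P^\star$ for some $l$, then $G\cup\{(k,l)\}\in\mathcal F_c$. Otherwise $k\notin\operatorname{dom}(G\cup P^\star)$, and Step 1 gives
$$|G\cup P^\star|<H'_v+q_vH'_v=H_v.$$
The extension property of $\mathcal F$ then supplies a row $l$ with $G\cup\{(k,l)\}\in\mathcal F_c$.

Thus $\mathcal F_c$ is $H_c$-consistent. By induction, $V_c(\xi')>\tau$ for every child $c$, and (1) gives $V_v(\xi)>\tau$. ∎

**Proof of Theorem 1.** For arbitrary numbers $\mu_P$ with $|P|\le h$, collecting the coefficient of each $\pi_{P,k}$ in (4) gives
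$$\sum_{|P|\le h}\mu_PD_P(\pi)=\mu_\emptyset+\sum_{|P|<h}\ \sum_{k\notin\operatorname{dom}P}\pi_{P,k}\Bigl(\sum_{l\in\mathcal J}\mu_{P\cup\{(k,l)\}}-\mu_P\Bigr).\tag{EC.3}$$

*(i)* We first show that $(\boldsymbol u,\tau)$ has no feasible extension if
$$\text{some complete pattern }\hat P\text{ has only realizable subsets of size }h.\tag{EC.4}$$
Indeed, Lemma 2 forces $\alpha^P=0$ for these subsets. A feasible solution would thus satisfy $D_P(\pi)\le0$ for all $P\subseteq\hat P$ with $|P|\le h$. Set $\mu_P=\mathbb I(P\subseteq\hat P)$ in (EC.3). The left-hand side is at most $0$. Every bracket vanishes, so the right-hand side equals $1$, a contradiction.

If $V(\boldsymbol u)>\tau$, then (EC.4) holds by Lemma 1. This proves (i).

*(ii)* Let $V(\boldsymbol u)\le\tau$, and let $\mathcal N$ be the set of patterns of size $h$ that are not realizable. We claim that the system
$$D_P(\pi)\le0\qquad\text{for all }P\notin\mathcal N\text{ with }|P|\le h\tag{EC.5}$$
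has a solution. If not, Farkas' lemma yields $\mu\ge0$, vanishing on $\mathcal N$, such that $\sum_P\mu_PD_P(\pi)$ is a positive constant independent of $\pi$. By (EC.3),
$$\mu_\emptyset>0,\qquad\mu_P=\sum_{l\in\mathcal J}\mu_{P\cup\{(k,l)\}}\quad\text{whenever }|P|<h\text{ and }k\notin\operatorname{dom}P.$$
These relations show that $\mathcal F=\{P:\mu_P>0\}$ is nonempty, is closed under subsets, and has the extension property. Since $h\le K$, every member of $\mathcal F$ is contained in a member of size $h$. That member lies outside $\mathcal N$, so all members of $\mathcal F$ are realizable. Proposition 1 now gives $V(\boldsymbol u)>\tau$, a contradiction.

Let $\pi$ solve (EC.5). For $P\in\mathcal N$, take a block solution from Lemma 2 and scale it so that $\mathbf e^\top\alpha^P\ge D_P(\pi)$. Set the variables of all other blocks to zero. The result is feasible in $(\mathcal R_h)$. ∎

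**Proof of Corollary 1.** Fix a design and a nonempty pattern $P$. Let $Z$ be the polytope of compatible scenario families on $\operatorname{dom}P$ that satisfy $g_l(u(k),\xi^k)\ge0$ for all $(k,l)\in P$ with $l\notin\mathcal I$. Let $Z^\circ$ be the subset on which these inequalities are strict. Set $\theta_P=-\infty$ if $Z^\circ=\emptyset$. Otherwise set
$$\theta_P=\max_Z\ \min\{g_l(u(k),\xi^k):(k,l)\in P,\ l\in\mathcal I\},$$
with $\min\emptyset=+\infty$. If $Z^\circ$ is nonempty, it is dense in $Z$ by convexity. Hence $P$ is realizable for the target $\tau$ if and only if $\tau<\theta_P$. Two linear programs of size $S^{O(1)}$ determine $\theta_P$.

*(i)* By Lemma 1, $V(\boldsymbol u)$ is the largest $\theta_P$ over complete patterns. Solvable rational linear programs have solutions of polynomial encoding length (Schrijver 1986, Chapter 10). So there is a computable $s=S^{O(1)}$ such that every finite $V(\boldsymbol u)$ equals $n_1/n_0$ for some integers with $|n_1|\le2^s$ and $1\le n_0\le2^s$.

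Add such integers to $(\mathcal R_h)$ as variables in binary expansion, and impose $n_0\tau=n_1$. In each block, replace the right-hand side of the last inequality by a variable $z_P$ that satisfies
$$n_0z_P=n_1\sum_{j:\,l_j\in\mathcal I}\alpha^P_j.$$
This changes neither the optimal value nor the optimal designs. Every nonlinear term is now the product of a binary variable and a continuous one.

Once the binary variables are fixed, the constraints form a linear system of encoding length $S^{O(h)}$. If solvable, this system has a solution whose entries are bounded in absolute value by a computable $M=2^{S^{O(h)}}$. Impose this bound. Then replace each product of a binary $x$ and a continuous $z$ by a variable $z'$ with $|z'|\le Mx$ and $|z'-z|\le M(1-x)$. This yields the required MBLP.

*(ii)* Compute $\theta_P$ for all patterns of size $h$. By the proof of Theorem 1, $V(\boldsymbol u)\le\tau$ if and only if (EC.5) is solvable with $\mathcal N=\{P:|P|=h,\ \theta_P\le\tau\}$. This set changes only at the finite values $\theta_P$, and $V(\boldsymbol u)>-\infty$. Thus $V(\boldsymbol u)$ is the smallest of these values at which (EC.5) is solvable, or $+\infty$ if there is none. ∎

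## EC.2. Proofs of Statements in Section 4

**Proof of Theorem 2.** Consider a history $(u^1,\dots,u^t)$ that extends to a plan. Let $V^\star(u^1,\dots,u^t;\xi)$ be the value of the tail of $(\mathcal P)$ that starts with the supremum over $\Xi(w^{t-1},\xi)$.

A *continuation* of the history is a finite tree on levels $t,\dots,T$, with all leaves on level $T$. Its root $v$ carries $u^t$, and each of its paths completes the history to a plan in $\mathcal U$. It is *lean* if every inner node $v'$ has exactly $q_{v'}+1$ children. We show by backward induction that
$$V^\star(u^1,\dots,u^t;\xi)=\inf\{V_v(\xi):\text{lean continuations of }(u^1,\dots,u^t)\}.\tag{EC.6}$$
For $t=T$ this is immediate. For $t<T$, the inequality "$\le$" holds because a continuation restricts the decision-maker's choices.

For the converse, take a real $\tau>V^\star(u^1,\dots,u^t;\xi)$. For every admissible $u^{t+1}$ and every lean continuation of $(u^1,\dots,u^{t+1})$, with root $c$, define
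$$C_c=\{w^t\circ\xi':\ \xi'\in\Xi(w^{t-1},\xi),\ V_c(\xi')\ge\tau\}\subseteq E_v(\xi).$$
Since $J=1$, (EC.1) shows that $V_c(\xi')$ is the supremum of $\min_{k\in\mathcal K_c}g_1(u(k),\xi^k)$ over compatible scenarios in $\Xi(w^t,\xi')$. The supremum is attained by compactness. Hence $C_c$ is a linear image of a bounded polyhedron, and so it is compact and convex.

For each $\xi'\in\Xi(w^{t-1},\xi)$, the choice of $\tau$ and the induction hypothesis provide some $c$ with $V_c(\xi')<\tau$. As $V_c(\xi')$ depends only on $w^t\circ\xi'$, the sets $C_c$ have no common point. By Helly's theorem, some $q_v+1$ of them, with repetitions allowed, have no common point. Attaching the corresponding continuations to $v$ gives a lean continuation with $V_v(\xi)\le\tau$. This proves (EC.6).

Now take $t=1$ and the infimum over $u^1$. A lean tree with root $v$ has at most $H_v$ leaves, by induction, and $H_{\rm root}\le H$. This proves the first claim. For the second, duplicate subtrees until every level-$t$ node has $q_t+1$ children, which leaves all values unchanged. ∎

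## EC.3. Proofs of Statements in Section 5

Both lower bounds use one construction. Let $\Omega=\prod_{t=1}^{T-1}\{0,\dots,q_t\}$, so that $|\Omega|=H$, and let $\Gamma\ge2$ be an integer. The uncertain vector $\zeta=(\zeta^1,\dots,\zeta^{T-1})$ satisfies
$$\sum_{i=0}^{q_t}\zeta^t_i=0,\qquad|\zeta^t_i|\le\Gamma\qquad\text{for all }t\text{ and }i.$$
The observation decisions are fixed so that $\zeta^t$ is revealed after stage $t$. The instance thus has profile $q$. In stage $t+1$, the decision-maker chooses $\sigma_t\in\{0,\dots,q_t\}$, encoded by a unit vector $y^{t+1}$. For $\sigma\in\Omega$, put
$$m_\sigma(\zeta)=\sum_{t=1}^{T-1}\zeta^t_{\sigma_t}.$$

A family of scenarios $(\zeta(\sigma))_{\sigma\in\Omega}$ is *adapted* if $\zeta^t(\sigma)$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. In any design, attaching $\zeta(\sigma)$ to each leaf with choices $\sigma$ then gives compatible scenarios. Indeed, two leaves with a common node on level $t$ share $\sigma_1,\dots,\sigma_{t-1}$, and hence share $\zeta^1,\dots,\zeta^t$.

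The *full design* on the $q$-tree offers every choice at every inner node. For this design, every compatible family is adapted.

**Lemma EC.3.** *Every adapted family satisfies $\sum_\sigma m_\sigma(\zeta(\sigma))=0$. Conversely, if $\sum_\sigma s_\sigma=0$ and $|s_\sigma|\le\Gamma/2$ for all $\sigma$, then some adapted family satisfies $m_\sigma(\zeta(\sigma))=s_\sigma$ for all $\sigma$.*

*Proof.* For the first claim, fix $t$ and sum $\zeta^t_{\sigma_t}(\sigma)$ over $\sigma_t$ with the other choices fixed. The result is zero, because $\zeta^t(\sigma)$ does not depend on $\sigma_t$.

For the second, let $\bar s(\sigma_1,\dots,\sigma_t)$ be the average of $s$ over all sequences with this prefix, and set
$$\zeta^t_i(\sigma)=\bar s(\sigma_1,\dots,\sigma_{t-1},i)-\bar s(\sigma_1,\dots,\sigma_{t-1}).$$
These numbers sum to zero over $i$ and have absolute value at most $\Gamma$. The sum defining $m_\sigma$ telescopes to $s_\sigma$. ∎

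**Proof of Proposition 2.** Take $\Gamma=2H$ and the cost $\sum_t(\zeta^t)^\top y^{t+1}$, which equals $m_\sigma(\zeta)$ for the chosen $\sigma$.

Nature secures the value $0$ by playing $\zeta=0$. In the full design, Lemma EC.3 shows that compatible scenarios cannot give all leaves a positive cost. By Lemma 1, that design has value at most $0$. This proves (i).

Consider any set of fewer than $H$ leaves in any design. Some $\sigma^\circ\in\Omega$ is used by none of them. Apply Lemma EC.3 with $s_{\sigma^\circ}=1-H$ and $s_\sigma=1$ otherwise. We obtain compatible scenarios in which each of these leaves has cost $1$. So for $\tau<1$, every pattern of size less than $H$ is realizable. Part (ii) follows from Lemma 1. Part (iii) follows because (EC.4) holds for every design when $h<H$ and $\tau<1$. ∎

**Proof of Theorem 3.** Let $\Lambda_\sigma$, $\sigma\in\Omega$, be nonempty lists of at most $n$ integers in $[-\Gamma/2,\Gamma/2]$. A *zero-sum selection* is a choice of $s_\sigma\in\Lambda_\sigma$ with $\sum_\sigma s_\sigma=0$. We first build instances that have value $+\infty$ if such a selection exists and value $0$ otherwise.

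*Step 1: the instances.* Let $\delta=1/(2H)$. Call a number *$\sigma$-safe* if its distance from $\Lambda_\sigma$ is at least $\delta$. Let
$$\Delta_\sigma(y)=\sum_{t=1}^{T-1}\bigl(1-y^{t+1}_{\sigma_t}\bigr),$$
which is $0$ if the plan chooses $\sigma$ and at least $1$ otherwise. In both variants the only cost row is identically zero.

For variant (i), use the $q$-tree. For all $\sigma\in\Omega$ and $\lambda\in\Lambda_\sigma$, add a parameter $\eta_{\sigma\lambda}$ that is never observed, and add the inequalities $|m_\sigma(\zeta)-\lambda|\le\eta_{\sigma\lambda}\le T\Gamma$ to the uncertainty set. They do not restrict $\zeta$. The constraint rows are
$$\delta\,(1-\Delta_\sigma(y))\le\eta_{\sigma\lambda},\qquad\sigma\in\Omega,\ \lambda\in\Lambda_\sigma.$$

For variant (ii), add no parameters. Write the set of $\sigma$-safe numbers in $[-T\Gamma,T\Gamma]$ as a union of intervals $[\underline m_{\sigma j},\overline m_{\sigma j}]$, $j=0,\dots,n$, repeating intervals if necessary. In stage $T$, the decision-maker also chooses $j$, encoded by a unit vector $x$. Each node on level $T-1$ now has $(q_{T-1}+1)(n+1)$ children, and the full design offers every pair $(\sigma_{T-1},j)$ there. The $2H$ constraint rows are
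$$\sum_j\underline m_{\sigma j}x_j-2T\Gamma\Delta_\sigma(y)\ \le\ m_\sigma(\zeta)\ \le\ \sum_j\overline m_{\sigma j}x_j+2T\Gamma\Delta_\sigma(y),\qquad\sigma\in\Omega.$$

In both variants, a plan that chooses $\sigma$ can violate only rows indexed by $\sigma$. For a fixed profile, $S=O(n^3\log\Gamma)$, even if all matrices are stored densely.

*Step 2: correctness.* Suppose a zero-sum selection exists. Take the adapted family from Lemma EC.3, and in variant (i) set $\eta_{\sigma\lambda}=|m_\sigma(\zeta)-\lambda|$ in each scenario. Since $s_\sigma$ is not $\sigma$-safe, every leaf of every design violates a constraint. By Lemma 1, the optimal value is $+\infty$.

Conversely, suppose the full design has positive value. By Lemma 1, there are compatible scenarios in which every leaf violates a constraint. Sibling leaves share the same $\zeta$, so these scenarios define an adapted family. No $m_\sigma(\zeta(\sigma))$ is $\sigma$-safe. In variant (i), this is because some $\eta_{\sigma\lambda}$ is smaller than $\delta$. In variant (ii), it is because $m_\sigma(\zeta(\sigma))$ lies outside all $n+1$ intervals.

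Choose $s_\sigma\in\Lambda_\sigma$ at distance less than $\delta$ from $m_\sigma(\zeta(\sigma))$. Lemma EC.3 gives $|\sum_\sigma s_\sigma|<H\delta=1/2$. The sum is an integer, so it is zero. Thus the optimal value is $0$ whenever no zero-sum selection exists.

*Step 3: reduction from unsatisfiability.* Let $\rho$ be the constant in NETH. We use three known facts.

- The sparsification lemma (Impagliazzo et al. 2001) writes a 3-CNF formula on $\nu$ variables as a disjunction of at most $2^{\rho\nu/3}$ 3-CNF formulas on the same variables, each with at most $\kappa\nu$ clauses. This takes time $2^{\rho\nu/3}\operatorname{poly}(\nu)$, and $\kappa$ depends only on $\rho$.
- Satisfiability of each such formula reduces in polynomial time to a subset sum instance with $p\le2(1+\kappa)\nu$ numbers of $O(p)$ bits (Cormen et al. 2009, Section 34.5.5).
- Feasibility of mixed-integer linear systems is in NP (see Schrijver 1986). It can thus be certified in nondeterministic time $O(\text{size}^{\,d})$ for an absolute constant $d\ge1$.

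Set $c_0=\rho/(18d(1+\kappa))$, and suppose that the algorithm in the theorem exists for some profile with $H\ge1/c_0$.

Split the $p$ numbers into $H$ groups of size at most $\lceil p/H\rceil$. Let the lists $\Lambda_\sigma$ consist of the subset sums of these groups, and subtract the target from the entries of one list. A zero-sum selection exists if and only if the formula is satisfiable.

The instance from Step 1 has size $2^{3p/H}\operatorname{poly}(p)$ and can be built within that time, which is at most $2^{3c_0p}\operatorname{poly}(p)$. The assumed algorithm converts it into a mixed-integer linear system of size $2^{3c_0p}\operatorname{poly}(p)$, where the polynomial may depend on the fixed profile. By Step 2, this system is feasible if and only if the formula is unsatisfiable. Its feasibility can be certified in nondeterministic time
$$2^{3c_0dp}\operatorname{poly}(p)\le2^{\rho\nu/3}\operatorname{poly}(\nu).$$
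Doing this for every formula in the disjunction recognizes unsatisfiability in nondeterministic time $2^{2\rho\nu/3}\operatorname{poly}(\nu)$, which contradicts NETH. ∎
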